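\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cco}{\operatorname{cl}\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wk}{\mathrm{w}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Generic Relaxation in Multiple Control Problems of Sobolev Type\\
with Fractional Dynamics and Large Nonlocal Terms}
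\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the maximum of several nonconvex integral functionals along a fractional
system of Sobolev type with mixed nonconvex control constraints and a nonlocal condition
$x(0)+\Lambda h=x_0$. When $h$ is large, relaxation can lower the infimum, even for
Lipschitz data. We prove that this is exceptional. Suppose that the state space has a
Schauder basis, that the kernel and the continuous term $h$ satisfy compactness conditions,
and that the dynamics satisfy a fractional Osgood condition. Then, for almost every diagonal
gain $\Lambda$ near the identity and a residual set of data $x_0$, each relaxed solution is a
limit of ordinary solutions with respect to trajectory, controls and costs. No smallness,
differentiability or controllability is required. For Lipschitz data in finite dimension, one
scalar gain suffices, and only countably many of its values are excluded. We also show that
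the Osgood condition cannot be weakened and that, for continuous $h$, ``residual'' cannot be
replaced by ``of full measure''.
\end{abstract}


\section{Introduction}

Fractional derivatives in time are a standard way to describe media that remember their
past, such as viscoelastic materials and porous rocks \cite{Pod}. In many of these models
the derivative acts on an operator applied to the state, so that the equation is of Sobolev
type. The initial state is often known only through its relation to later measurements, which
gives a nonlocal condition. If the controls switch between separate regimes, an optimal
control need not exist, and one passes to a convexified problem. This step is justified when
each solution of the convexified system can be approximated, together with its cost, by
solutions of the original one. We then say that relaxation holds.

For fractional evolution equations with a Cauchy condition and Lipschitz data, relaxation was
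proved by Liu and Fu \cite{LF} and by Liu, Liu and Fu \cite{LLF}. Debbouche and Nieto
\cite{DN} considered nonlocal control conditions. Debbouche, Nieto and Torres
\cite[Theorems 5.1 and 5.2]{DNT} stated a relaxation theorem for Sobolev type systems with
several controls, Lipschitz data and a nonlocal term of any size. For first order nonlocal
inclusions, see the density theorem of Bilal et al.\ \cite{Bil} and the recent existence theory
in \cite{JT}.

The difficulty is that an approximating trajectory must satisfy the nonlocal condition
exactly. We know of two general ways to achieve this. One is a contraction argument, which
needs a nonlocal term with a small Lipschitz constant. The other, developed for endpoint
constraints, assumes that the relaxed process is normal, that is, has no abnormal multiplier.
It goes back to Warga \cite{War}; see \cite{PR,FM,MPR} for later and higher order forms.
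Some restriction is unavoidable: Example~\ref{ex:false} shows that the theorems of \cite{DNT}
do not hold in the generality in which they are stated. It is then natural to ask whether
failure is typical. A question of this kind is raised for state constraints in \cite{AKR}.

Here we multiply the nonlocal term by a gain $\Lambda$ and show that failure is not typical,
without assuming smallness or normality. Under the compactness and continuity assumptions
(H0)--(H4) below, we obtain the following results.
\begin{itemize}
\item Let the state space have a Schauder basis, and let the modulus of continuity $\omega$ of
the dynamics satisfy $\int_0^1(s/\omega(s))^{1/\alpha}\,ds/s=\infty$, where $\alpha$ is the order
of the equation. Then relaxation holds for almost every diagonal gain near the identity and
a residual set of data $x_0$ (Theorem~\ref{thm:main}). The nonlocal term and the costs need not
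be Lipschitz, and the dynamics may be nonlinear in the controls.
\item For Lipschitz data in finite dimension, which is in effect the setting of \cite{DNT}, the
same is true for $\Lambda=\lambda\,\Id$ and all but countably many $\lambda\in\R$
(Theorem~\ref{thm:scalar}).
\item For every modulus that violates the integral condition, the first result fails for some
system (Theorem~\ref{thm:osgood}). Moreover, its exceptional set of data can have positive
measure for every gain (Proposition~\ref{prop:tree}).
\end{itemize}
Equality of the optimal values follows from the first two results. Under a growth condition,
so do the existence of relaxed minimizers and the convergence of minimizing sequences along
subsequences (Theorem~\ref{thm:opt}). To our knowledge the two generic theorems are new also
for $\alpha=1$. They do not decide whether a prescribed pair $(\Lambda,x_0)$ is exceptional.

The main step is Theorem~\ref{thm:box}. We replace the Cauchy condition by a sawtooth
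condition, each linear piece of which is a nonlocal condition for one of $2^m$ gains.
Schauder's theorem then shows that one of these gains reaches an open set of data. This is
in the spirit of N\"obeling's theorem on coordinate projections of compact sets (see
\cite{Ste}). The other tools are classical. We use continuous selections with decomposable
values \cite{Fry,BC} and their density in the weak norm \cite{TT}. The integral condition is
Gripenberg's uniqueness criterion for scalar Abel equations \cite{Gri}, and relaxation of first
order Cauchy problems under uniqueness conditions is due to Pianigiani \cite{Pia}. Our
examples adapt constructions of Pli\'s \cite{Pli} and Kaufman \cite{Kau}.

Section~\ref{sec:2} sets up the problems and the assumptions. Section~\ref{sec:3} contains
compactness and approximation lemmas, and Section~\ref{sec:4} the existence theorems. The
relaxation theorems are proved in Section~\ref{sec:5}, and their sharpness in
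Section~\ref{sec:6}. Section~\ref{sec:7} concludes.


\section{Preliminaries}
\label{sec:2}

Let $I=[0,a]$ and $0<\beta<\alpha\le1$. All spaces are real. We study the system
\begin{gather}
L\,{}^CD_t^\alpha[Mx(t)]+Ex(t)=f(t,x(t),u(t)),\qquad t\in I,\label{eq:sys}\\
x(0)+\Lambda\,h\Big(x,\int_Iq(t,x(t),u(t))\,dt\Big)=x_0,\label{eq:nl}\\
u(t)=(u_1(t),\dots,u_r(t))\in U(t,x(t))^r\quad\text{a.e. on }I,\label{eq:con}
\end{gather}
where ${}^CD^\alpha_t$ is the Caputo derivative, together with the problem
\[
\max_{1\le i\le r}\int_Ig_i(t,x(t),u(t))\,dt\longrightarrow\inf.\tag{$P$}
\]
The state lies in a separable Banach space $V$, and $\Lambda\in\mathcal L(V)$. The controls $u_i$
and the functions $f$ and $q$ take values in separable reflexive Banach spaces $T$, $Y$ and $W$,
respectively. Products carry the maximum norm. We write $\|\cdot\|_C$ for the supremum norm,
$d_H$ for the Hausdorff distance, and $\pr_R$ for the radial retraction onto the closed ball of
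radius $R$ about $0$.

In \cite{DNT} one has $\Lambda=\Id$, and the controls enter through terms $B_i(t)u_i$. The
nonlocal term is written there as $h(x(t),B_r(t)u_r(t))$, with a free variable $t$. We interpret it
as a functional of the trajectory and of an integral of the control, as in \eqref{eq:nl}.

Equation \eqref{eq:sys} is understood in the mild sense:
\begin{equation}
\label{eq:mild}
x=S(\cdot)x(0)+\cK v,\qquad(\cK v)(t):=\int_0^tK(t-s)v(s)\,ds,
\end{equation}
with $v=f(\cdot,x,u)$ and solution operators $S,K$ described in Remark~\ref{rem:sob}. A
\emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ with
$\omega(0)=0$ and $\omega(s)\ge s$. The following assumptions, with a modulus $\omega$ and
constants $M_0,k>0$, are in force throughout.
\begin{itemize}
\item[(H0)] $S:I\to\mathcal L(V)$ is strongly continuous, $S(0)=\Id$ and $\|S(t)\|\le M_0$. The
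map $K:\,]0,a]\to\mathcal L(Y,V)$ is norm continuous, each $K(t)$ is compact, and
$\|K(t)\|\le M_0t^{\alpha-1}/\Gamma(\alpha)$.
\item[(H1)] The sets $U(t,x)\subset T$ are nonempty, closed, bounded and measurable in $t$. The
function $t\mapsto\sup\{\|u\|:u\in U(t,0)\}$ is in $L^{1/\beta}(I)$, and
$d_H(U(t,x),U(t,x'))\le k\,\omega(\|x-x'\|)$.
\item[(H2)] $f$ is measurable in $t$, $f(\cdot,0,0)\in L^{1/\beta}(I,Y)$, and
\[
\|f(t,x,u)-f(t,x',u')\|\le k\big(\omega(\|x-x'\|)+\|u-u'\|\big).
\]
\item[(H3)] $q$ and $g=(g_1,\dots,g_r)$ are \emph{admissible integrands}. This term denotes a map
$\eta$ from $I\times V\times T^r$ to a separable Banach space that is measurable in $t$, is
uniformly continuous on bounded subsets of $V\times T^r$ for each $t$, and has for each $R$ a bound
$\|\eta(t,x,u)\|\le\psi_R(t)$, $\psi_R\in L^1(I)$, valid for $\|x\|\le R$ and $u\in U(t,x)^r$.
\item[(H4)] $h:C(I,V)\times W\to V$ satisfies $h(x_n,p_n)\to h(x,p)$ whenever $x_n\to x$ and
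$p_n\rightharpoonup p$. The set $h((S(\cdot)B+C)\times B')$ is relatively compact whenever
$B\subset V$ and $B'\subset W$ are bounded and $C\subset C(I,V)$ is compact.
\end{itemize}
We say explicitly when we use the fractional Osgood condition
\[
\int_0^1\mu(s)\,\frac{ds}{s}=\infty,\qquad\mu(s):=\Big(\frac{s}{\omega(s)}\Big)^{1/\alpha}.\tag{O}
\]
By concavity, $\mu$ is nondecreasing. If $\omega(s)=s\log^\theta(1/s)$ near $0$, then (O) holds
exactly when $\theta\le\alpha$. Concavity also gives $\omega(s)\le\omega(1)(1+s)$, so there are
$\varphi\in L^{1/\beta}(I)$ and $c_0>0$ such that
\begin{equation}
\label{eq:growth}
\|u\|+\|f(t,x,u)\|\le\varphi(t)+c_0\|x\|\qquad\text{for }u\in U(t,x)^r.
\end{equation}

\begin{remark}
\label{rem:sob}
Let $X,Z$ be Banach spaces, with $Z$ separable. Let $L:D(L)\subset Z\to Y$ and
$M:D(M)\subset X\to Z$ be linear bijections with $L^{-1}$ compact and $M^{-1}$ bounded, and let
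$E:D(E)\subset X\to Y$ be closed with $D(M)\subset D(E)$. Put $V=D(M)$ with the norm $\|Mx\|_Z$.
Then $M^{-1}L^{-1}:Y\to V$ is compact and $A=-M^{-1}L^{-1}E$ is bounded on $V$. So (H0) holds for
the Mittag--Leffler series
\[
S(t)=E_\alpha(t^\alpha A),\qquad K(t)=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A)M^{-1}L^{-1}.
\]
In \cite{DNT} the bounded generator is also required to generate a compact semigroup. This
forces $V$ and $Y$ to be finite dimensional, and we do not require it. Assumption (H0) holds as
well when $L=M=\Id$ and $-E$ generates a bounded compact semigroup on $V=Y$; see \cite{ZJ}.

If $V$ and $W$ are finite dimensional, (H4) just says that $h$ is continuous. In general, its
second part holds if $h$ maps bounded sets to relatively compact sets, and also for
$h=\sum_ic_ix(t_i)$ if the operators $S(t_i)$ are compact.
\end{remark}

Since $f$ is nonlinear in $u$, we convexify controls, velocities and costs together. Put
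\[
\gamma(t,x,u):=\big(u,f(t,x,u),q(t,x,u),g(t,x,u)\big),\qquad F(t,x):=\gamma(t,x,U(t,x)^r).
\]
Then $\gamma$ is an admissible integrand with values in
$\mathbb E:=T^r\times Y\times W\times\R^r$.

\begin{definition}
A \emph{relaxed process} is a pair $y=(x,w)\in C(I,V)\times L^1(I,\mathbb E)$, with
$w=(u,v,p,\tau)$, such that \eqref{eq:mild} holds and $w(t)\in\cco F(t,x(t))$ a.e. It is
\emph{ordinary} if $w(t)\in F(t,x(t))$ a.e. The sets of relaxed and ordinary processes are
denoted by $\cP^{**}$ and $\cP$. No condition is imposed on $x(0)$.
\end{definition}

We give $\cP^{**}$ the metric $\|x-x'\|_C+\|w-w'\|_\wk$, where
\[
\|w\|_\wk:=\sup_{0\le t_1\le t_2\le a}\Big\|\int_{t_1}^{t_2}w(s)\,ds\Big\|
\]
is the weak norm. This metric space is separable, and the maps
\[
H(y):=h\Big(x,\int_Ip\Big),\qquad\Phi_\Lambda(y):=x(0)+\Lambda H(y),\qquad
J_i(y):=\int_I\tau_i,\qquad J:=\max_iJ_i
\]
are continuous on it. Put
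\[
\cR^{**}(\Lambda,x_0):=\{y\in\cP^{**}:\Phi_\Lambda(y)=x_0\},\qquad
\cR(\Lambda,x_0):=\cR^{**}(\Lambda,x_0)\cap\cP .
\]
Thus $\cR(\Lambda,x_0)$ is the solution set of \eqref{eq:sys}--\eqref{eq:con}, and $(P)$ is the
minimization of $J$ on it. The relaxed problem is
\[
J(y)\longrightarrow\inf,\qquad y\in\cR^{**}(\Lambda,x_0).\tag{$RP$}
\]

\begin{definition}
\emph{Relaxation holds at $(\Lambda,x_0)$} if $\cR(\Lambda,x_0)$ is dense in $\cR^{**}(\Lambda,x_0)$.
\end{definition}

In that case, for every relaxed solution $y_*$ there are solutions $(x_n,u_n)$ of
\eqref{eq:sys}--\eqref{eq:con}, with the same $\Lambda$ and $x_0$, such that
\begin{equation}
\label{eq:conv}
\|x_n-x_*\|_C\to0,\qquad\|u_n-u_*\|_\wk\to0,\qquad\|g(\cdot,x_n,u_n)-\tau_*\|_\wk\to0.
\end{equation}
By \eqref{eq:growth} and the density of step functions in the dual space, also
$u_n\rightharpoonup u_*$ in $L^{1/\beta}(I,T^r)$.

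\begin{remark}
\label{rem:bipolar}
Suppose that $f$ and $q$ are affine in $u$ and that $g_i=g_i(t,x,u_i)$. Let $C_i(t,x)$ be the
closed convex hull of the graph of $g_i(t,x,\cdot)$ over $U(t,x)$. Then $\cco F(t,x)$ consists of
the points $(u,f(t,x,u),q(t,x,u),\tau)$ with $(u_i,\tau_i)\in C_i(t,x)$ for all $i$. Since $C_i$ is
weakly compact, the set $C_i+\{0\}\times[0,\infty[$ is closed. It is therefore the epigraph of the
bipolar $g_i^{**}$ of the function equal to $g_i$ on $U$ and to $+\infty$ elsewhere. So the least
admissible $\tau_i$ is $g_i^{**}(t,x,u_i)$. This choice is measurable along a process, because the
supremum defining $g_i^{**}$ can be taken over a countable dense subset of $T^*$. Hence $(RP)$
reduces to the relaxed problem of \cite{DNT}: minimize $\max_i\int_Ig_i^{**}$ subject to
\eqref{eq:sys}, \eqref{eq:nl} and $u_i\in\cco U(t,x)$.
\end{remark}

We use standard facts on measurable selections \cite{HP} and the next two results. A subset of
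$L^1$ is \emph{decomposable} if it contains $1_Au+1_{I\setminus A}u'$ whenever it contains $u,u'$
and $A$ is measurable.

\begin{lemma}[see \cite{Fry,BC}]
\label{lem:BC}
A lower semicontinuous multivalued map from a separable metric space to $L^1(I,T^r)$ with
nonempty closed decomposable values has a continuous selection.
\end{lemma}

\begin{lemma}[see {\cite[Sections 9.4 and 9.5]{AF}}]
\label{lem:steiner}
Let the nonempty compact convex sets $G(t,x)\subset\R^d$, $x\in\R^n$, be measurable in $t$ and
Lipschitz in $x$, uniformly in $t$. Let $x_*$ be continuous and let $\eta_*(t)\in G(t,x_*(t))$ be
measurable. Then $G$ has a selection $\phi$, measurable in $t$ and Lipschitz in $x$ uniformly in
$t$, with $\phi(t,x_*(t))=\eta_*(t)$.
\end{lemma}

One can take for $\phi(t,x)$ the Steiner point of the intersection of $G(t,x)$ with the closed
Euclidean ball of centre $\eta_*(t)$ and radius $2\dist(\eta_*(t),G(t,x))$.


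\section{Auxiliary Results}
\label{sec:3}

We first treat compactness. For $0\le\psi\in L^{1/\beta}(I)$, let
$B_\psi:=\{v\in L^1(I,Y):\|v(t)\|\le\psi(t)\text{ a.e.}\}$.

\begin{lemma}
\label{lem:K}
The set $\cK(B_\psi)$ is relatively compact in $C(I,V)$. If $v_n\in B_\psi$ tends to $0$ in the
weak norm, or weakly in $L^1$, then $\|\cK v_n\|_C\to0$.
\end{lemma}

\begin{proof}
Since $\beta<\alpha$, the kernel $K$ belongs to $L^{1/(1-\beta)}$ with values in the compact
operators. It is thus a limit in that space of finite sums $\sum_i1_{I_i}K_i$, with intervals $I_i$
and compact $K_i$. By H\"older's inequality, the corresponding operators converge to $\cK$
uniformly on $B_\psi$. So we may assume that
\[
(\cK v)(t)=\sum_iK_i\int_{(t-I_i)\cap[0,t]}v(s)\,ds .
\]
These functions are equicontinuous and take values in a compact set. They are bounded by
$\|v\|_\wk\sum_i\|K_i\|$, and they tend to zero pointwise along a weakly null sequence. The
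Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\begin{lemma}
\label{lem:D}
For each $R>0$ there is a nonempty bounded closed convex set $\cD_R\subset C(I,V)$ such that:
\begin{itemize}
\item[(1)] $\cD_R$ contains the trajectory of every relaxed process with $\|x(0)\|\le R$;
\item[(2)] $S(\cdot)\xi+\cK v\in\cD_R$ if $\|\xi\|\le R$ and $\|v(t)\|\le\varphi(t)+c_0\|x(t)\|$ a.e.\
for some $x\in\cD_R$;
\item[(3)] the functions $x-S(\cdot)x(0)$, $x\in\cD_R$, lie in a compact set.
\end{itemize}
Moreover, $\{H(y):y\in\cP^{**},\ \|x(0)\|\le R\}$ is relatively compact.
\end{lemma}

\begin{proof}
Choose $\nu>0$ with $M_0c_0\nu^{-\alpha}\le1/2$ and put $\|x\|_\nu=\sup_te^{-\nu t}\|x(t)\|$. If
$\|\xi\|\le R$ and $\|v(t)\|\le\varphi(t)+c_0\|x(t)\|$, then
\[
\|S(\cdot)\xi+\cK v\|_\nu\le R_1+\tfrac12\|x\|_\nu,\qquad
R_1:=M_0R+\|K\|_{L^{1/(1-\beta)}}\|\varphi\|_{L^{1/\beta}}.
\]
Put $\psi=\varphi+2c_0R_1e^{\nu a}$ and
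\[
\cD_R=\{x:\ \|x\|_\nu\le2R_1,\ \|x(0)\|\le R,\ x-S(\cdot)x(0)\in\operatorname{cl}\cK(B_\psi)\}.
\]
Items (1)--(3) follow from this estimate, \eqref{eq:growth} and Lemma~\ref{lem:K}. The last
assertion follows from (H3) and (H4).
\end{proof}

A \emph{feedback} is a continuous map $\sigma:C(I,V)\to L^1(I,T^r)$ such that
$\sigma(x)(t)\in U(t,x(t))^r$ a.e., for every $x$. It need not be causal. For an admissible
integrand $\eta$, the map $\eta_\sigma(x):=\eta(\cdot,x,\sigma(x))$ is continuous into $L^1$, by
dominated convergence along a.e.\ convergent subsequences. A \emph{$\sigma$-process} is an
ordinary process with $u=\sigma(x)$. For $\xi\in V$ and $\delta>0$, the \emph{cell}
$\cZ(\sigma,\xi,\delta)$ is the set of $\sigma$-processes with $\|x(0)-\xi\|\le\delta$.

\begin{lemma}
\label{lem:comp}
Let $y_n\in\cP^{**}$ have bounded initial values. Suppose that $\Lambda_n\to\Lambda$ in norm and
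$\Phi_{\Lambda_n}(y_n)\to b$. Then, along a subsequence, $x_n\to x$ in $C(I,V)$ and
$w_n\rightharpoonup w$ in $L^1$, where $y=(x,w)\in\cR^{**}(\Lambda,b)$. If all $y_n$ lie in one cell,
so does $y$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:D} we may assume that $H(y_n)$ converges. Then $x_n(0)$ converges, and by item
(3) we may assume that $x_n\to x$. The $w_n$ have a common integrable bound and $\mathbb E$ is
reflexive, so we may assume that $w_n\rightharpoonup w$. By (H1)--(H3),
$d_H(F(t,x_n(t)),F(t,x(t)))\to0$. Mazur's lemma then gives $w(t)\in\cco F(t,x(t))$ a.e.
Lemma~\ref{lem:K} and (H4) allow us to pass to the limit in \eqref{eq:mild} and in
$\Phi_{\Lambda_n}(y_n)$. Finally, if $w_n=\gamma_\sigma(x_n)$, then $w=\gamma_\sigma(x)$ by continuity.
\end{proof}

Next we construct feedbacks. The two lemmas below are versions of known selection results
(compare \cite{BC,TT}), and we prove them in the form that we need.

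\begin{lemma}
\label{lem:feed}
Let $\bar x\in C(I,V)$, let $\bar u$ be a measurable selection of $U(\cdot,\bar x)^r$, and let
$\varepsilon>0$. There is a feedback $\sigma$ such that, for every $x$,
\begin{equation}
\label{eq:feed}
\|\sigma(x)(t)-\bar u(t)\|\le k\,\omega(\|x(t)-\bar x(t)\|)+\varepsilon\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Let $G(x)$ be the set of measurable selections of $U(\cdot,x)^r$ that satisfy \eqref{eq:feed}
with strict inequality a.e. It is a decomposable subset of $L^1$, and it is nonempty by (H1). Let
$x_n\to x$ and $u\in G(x)$. Choose measurable selections $u_n$ of $U(\cdot,x_n)^r$ with
$\|u_n(t)-u(t)\|\le k\omega(\|x_n-x\|_C)+1/n$. On the set where $u_n$ violates the strict
inequality for $x_n$, replace it by an element of $G(x_n)$. For almost every $t$, this happens for
only finitely many $n$. The modified functions belong to $G(x_n)$, and they converge to $u$ in
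$L^1$ by \eqref{eq:growth}. So $G$ is lower semicontinuous, and Lemma~\ref{lem:BC} applies to
$\operatorname{cl}G$.
\end{proof}

\begin{lemma}
\label{lem:chat}
Let $\eta$ be an admissible integrand and let $C\subset C(I,V)$ be compact. Let $\phi:C\to L^1$ be
continuous, with $\phi(x)(t)\in\cco\eta(t,x(t),U(t,x(t))^r)$ a.e. For each $\varepsilon>0$ there is
a feedback $\sigma$ with $\|\eta_\sigma(x)-\phi(x)\|_\wk<\varepsilon$ for all $x\in C$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\theta_1,\dots,\theta_n\ge0$ be measurable functions on $I$ with sum $1$.
Divide $I$ into $N$ equal intervals, and divide each of these, say $I'$, into consecutive pieces
of lengths $\int_{I'}\theta_l$. Let $\chi_l^{N,\theta}$ be the indicator of the union of the $l$th
pieces. Then $|\chi_l^{N,\theta}-\theta_l|\le1$ and $\|\chi_l^{N,\theta}-\theta_l\|_\wk\le2a/N$.
Approximation by step functions gives
\begin{equation}
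\label{eq:mix}
\|(\chi_l^{N,\theta}-\theta_l)z\|_\wk\to0\quad\text{as }N\to\infty,
\end{equation}
uniformly in $\theta$ and uniformly for $z$ in a compact subset of $L^1$.

\emph{Step 2.} Fix $\bar x\in C$, and take measurable selections $u^1,u^2,\dots$ of
$U(\cdot,\bar x)^r$ that are pointwise dense. For a.e.\ $t$, choose the first rational convex
combination of the points $\eta(t,\bar x(t),u^l(t))$, in a fixed enumeration, that lies within
$\varepsilon/(4a)$ of $\phi(\bar x)(t)$. After a change on a set of small measure, only finitely
many $l$ occur, and we have measurable weights with
\[
\Big\|\phi(\bar x)-\sum_{l\le n}\theta_l\,\eta(\cdot,\bar x,u^l)\Big\|_{L^1}<\varepsilon/2 .
\]
By \eqref{eq:mix}, the control $\bar u=\sum_l\chi_l^{N,\theta}u^l$ satisfies
$\|\phi(\bar x)-\eta(\cdot,\bar x,\bar u)\|_\wk<\varepsilon/2$ for large $N$. Lemma~\ref{lem:feed},
with a small enough tolerance, and dominated convergence give a feedback $\sigma$ with
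$\|\phi(x)-\eta_\sigma(x)\|_\wk<\varepsilon/2$ at $x=\bar x$. By continuity this persists for $x\in C$
near $\bar x$.

\emph{Step 3.} By compactness there are feedbacks $\sigma_1,\dots,\sigma_n$ and a continuous
partition of unity $\theta_1,\dots,\theta_n$ on $C(I,V)$ such that
$\|\phi(x)-\eta_{\sigma_l}(x)\|_\wk<\varepsilon/2$ whenever $x\in C$ and $\theta_l(x)>0$. Regard
$\theta(x)$ as constant in time and put $\sigma(x)=\sum_l\chi_l^{N,\theta(x)}\sigma_l(x)$. This is a
feedback, because the endpoints of the pieces depend continuously on $x$. By \eqref{eq:mix}, for
large $N$ the function $\eta_\sigma(x)$ is within $\varepsilon/2$ of
$\sum_l\theta_l(x)\eta_{\sigma_l}(x)$ in the weak norm, for all $x\in C$.
\end{proof}

The following form of Gripenberg's criterion \cite{Gri} replaces Gronwall's inequality.

\begin{lemma}
\label{lem:osg}
Assume {\rm(O)}. For all $c,\varepsilon>0$ there is $\delta>0$ such that every continuous $z\ge0$ with
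\[
z(t)\le\delta+c\int_0^t(t-s)^{\alpha-1}\omega(z(s))\,ds,\qquad t\in I,
\]
satisfies $z<\varepsilon$ on $I$.
\end{lemma}

\begin{proof}
Let $\delta<\varepsilon/2$, denote the right-hand side by $\bar z(t)$, and suppose that $\bar z$
reaches $\varepsilon$. For $n\geq0$ with $2^n\delta\le\varepsilon$, let $t_n$ be the first time at
which $\bar z=2^n\delta$. The kernel is nonincreasing, so for $n\ge1$
\[
2^{n-1}\delta=\bar z(t_n)-\bar z(t_{n-1})\le\frac c\alpha\,\omega(2^n\delta)(t_n-t_{n-1})^\alpha .
\]
Hence $t_n-t_{n-1}\ge c'\mu(2^n\delta)$, where $c'=(\alpha/(2c))^{1/\alpha}$. Summing and using the
monotonicity of $\mu$, we get $a\ge c'\int_\delta^{\varepsilon/2}\mu(s)\,ds/s$. This contradicts (O)
for small $\delta$.
\end{proof}

\begin{lemma}
\label{lem:cell}
Assume {\rm(O)} and let $y_*\in\cP^{**}$. There are feedbacks $\sigma_n$ such that every sequence
of $\sigma_n$-processes $y_n$ with $x_n(0)\to x_*(0)$ converges to $y_*$. Every neighbourhood of
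$y_*$ contains the cell $\cZ(\sigma_n,x_*(0),1/n)$ for large $n$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:chat}, with $C=\{x_*\}$, gives selections $\bar u_n$ of $U(\cdot,x_*)^r$ such that
$\bar w_n=\gamma(\cdot,x_*,\bar u_n)\to w_*$ in the weak norm. Let $\sigma_n$ be given by
Lemma~\ref{lem:feed} for $x_*$, $\bar u_n$ and $\varepsilon=1/n$. For a $\sigma_n$-process $y_n$, put
$z_n(t)=\|x_n(t)-x_*(t)\|$. By (H0), (H2) and \eqref{eq:feed},
\begin{equation}
\label{eq:tube}
z_n(t)\le M_0z_n(0)+\varepsilon_n+\frac{\ell}{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\omega(z_n(s))\,ds,
\qquad\ell:=M_0k(1+k).
\end{equation}
Here $\varepsilon_n=\|\cK(\bar v_n-v_*)\|_C+M_0ka^\alpha/(n\Gamma(1+\alpha))$, which tends to $0$ by
Lemma~\ref{lem:K}. If $z_n(0)\to0$, then $x_n\to x_*$ by Lemma~\ref{lem:osg}, and
$\|u_n-\bar u_n\|_{L^\infty}\to0$ by \eqref{eq:feed}. The uniform continuity of $\gamma(t,\cdot,\cdot)$
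on bounded sets and dominated convergence give $\|w_n-\bar w_n\|_{L^1}\to0$. Thus $y_n\to y_*$.
The same argument applies along any subsequence, which proves the last assertion.
\end{proof}


\section{Existence for Multiple Control Systems}
\label{sec:4}

We first solve the closed loop equation under a general condition on the initial value.

\begin{theorem}
\label{thm:fix}
Let $\sigma$ be a feedback. Let $\Xi:V\times V\to V$ be continuous with bounded range, and
suppose that $\Xi(B\times C)$ is relatively compact for $B$ bounded and $C$ compact. Then there
is a $\sigma$-process $y$ with $x(0)=\Xi(x(0),H(y))$. In particular, every cell is nonempty.
\end{theorem}

\begin{proof}
Let $\|\Xi\|\le R$. The map
\[
x\longmapsto S(\cdot)\,\Xi\Big(x(0),h\Big(x,\int_Iq_\sigma(x)\Big)\Big)+\cK f_\sigma(x)
\]
is continuous and sends $\cD_R$ into itself. Its image is relatively compact by
Lemma~\ref{lem:D}(3), (H3), (H4) and the assumption on $\Xi$. Schauder's theorem gives a fixed
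point, which is the required trajectory. For the last assertion, take $\Xi$ constant.
\end{proof}

Suppose now that $V$ has a finite or infinite Schauder basis $(e_j)$ with $\|e_j\|=1$. Write
$\xi_j$ for the coordinates of $\xi\in V$. The coordinate functionals are uniformly bounded. Fix
any numbers $0<\epsilon_j\le1/2$ with $\sum_j\epsilon_j<\infty$, and put
\[
\Theta:=\prod_j[1-\epsilon_j,1+\epsilon_j],\qquad
\Lambda_\lambda\xi:=\xi+\sum_j(\lambda_j-1)\xi_je_j\quad(\lambda\in\Theta).
\]
We give $\Theta$ the product topology and the product of the normalized Lebesgue measures. It
is compact, and $\lambda\mapsto\Lambda_\lambda$ is norm continuous. We abbreviate
$\Phi_{\Lambda_\lambda}$ to $\Phi_\lambda$. An \emph{$m$-box} is a subset of $\Theta$ of the form
\[
\{\lambda_1^-,\lambda_1^+\}\times\dots\times\{\lambda_m^-,\lambda_m^+\}\times\{(\lambda_j)_{j>m}\},
\qquad\lambda_j^-<\lambda_j^+ .
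\]
Its $2^m$ points are denoted by $\lambda^s$, $s\in\{-,+\}^m$.

\begin{theorem}
\label{thm:box}
For every cell $\cZ$ there is $m\ge1$ such that each $m$-box contains a point $\lambda$ for which
$\Phi_\lambda(\cZ)$ has nonempty interior in $V$.
\end{theorem}

\begin{proof}
Let $\cZ=\cZ(\sigma,\bar\xi,\delta)$ and $Q_m\xi=\xi-\sum_{j\le m}\xi_je_j$. By Lemma~\ref{lem:D},
the set of points $\Lambda_\lambda H(y)$ with $\lambda\in\Theta$ and $y\in\cZ$ is relatively compact.
Since $Q_m\to0$ uniformly on compact sets, we can fix $m$ with
\begin{equation}
\label{eq:tail}
\|Q_m\Lambda_\lambda H(y)\|\le\delta/3\qquad(\lambda\in\Theta,\ y\in\cZ).
\end{equation}
In finite dimension we take $m=\dim V$.

Consider an $m$-box. The operator $\Lambda_0:=Q_m\Lambda_{\lambda^s}$ does not depend on $s$. Put
$\kappa_j=\lambda_j^+-\lambda_j^-$, and choose $\rho>0$ with $\sum_{j\le m}\rho/\kappa_j\le\delta/3$.
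For $\xi,z\in V$ and $j\le m$, define
\[
A_j^+=\lambda_j^-(\xi_j+\lambda_j^+z_j),\qquad A_j^-=\lambda_j^+(\xi_j+\lambda_j^-z_j),
\qquad\text{so that}\quad A_j^--A_j^+=\kappa_j\xi_j .
\]
For $b\in V$ with $\|b\|\le\delta/3$, let
\[
\Xi_b(\xi,z)=\bar\xi+Q_mb-\pr_{\delta/3}(\Lambda_0z)
+\sum_{j\le m}\frac{\dist(A_j^-+A_j^+-b_j,\ \rho\mathbb Z)}{\kappa_j}\,e_j .
\]
This map is continuous and $\|\Xi_b-\bar\xi\|\le\delta$. It depends on $\xi$ only through a bounded
finite dimensional term, so Theorem~\ref{thm:fix} applies. We obtain $y\in\cZ$ such that
$\xi=x(0)$ and $z=H(y)$ satisfy $\xi=\Xi_b(\xi,z)$. By \eqref{eq:tail}, the retraction does not move
$\Lambda_0z$. Applying $Q_m$, we find
\begin{equation}
\label{eq:tail2}
Q_m\Phi_{\lambda^s}(y)=Q_m(\bar\xi+b)\qquad\text{for every }s.
\end{equation}
For $j\le m$, the $j$th coordinate of $\xi=\Xi_b(\xi,z)$ gives an integer $n_j$ with
\[
A_j^--A_j^+-\kappa_j\bar\xi_j=\big|A_j^-+A_j^+-b_j-\rho n_j\big| .
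\]
Let $s_j=+$ if the expression inside the absolute value is nonnegative, and $s_j=-$ otherwise. In
the first case $A_j^-$ cancels, and in the second $A_j^+$ cancels. In both cases
\[
2A_j^{s_j}=b_j+\rho n_j-s_j\kappa_j\bar\xi_j .
\]
Now $A_j^{s_j}$ is $\lambda_j^{-s_j}$ times the $j$th coordinate of $\Phi_{\lambda^s}(y)$, where $-s_j$
is the opposite sign. Together with \eqref{eq:tail2}, this shows that
\[
\Phi_{\lambda^s}(y)=\mathcal A_{s,n}(b):=Q_m(\bar\xi+b)
+\sum_{j\le m}\frac{b_j+\rho n_j-s_j\kappa_j\bar\xi_j}{2\lambda_j^{-s_j}}\,e_j .
\]
Each $\mathcal A_{s,n}$ is an affine homeomorphism of $V$. We have shown that the ball
$\|b\|\le\delta/3$ is covered by the countably many sets
$\mathcal A_{s,n}^{-1}(\Phi_{\lambda^s}(\cZ))$, with $s\in\{-,+\}^m$ and $n\in\mathbb Z^m$. These
sets are closed by Lemma~\ref{lem:comp}. By Baire's theorem, one of them has an interior point,
and so does the corresponding $\Phi_{\lambda^s}(\cZ)$.
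\end{proof}


\section{Main Results}
\label{sec:5}

Call a gain $\Lambda$ \emph{regular} if $\Phi_\Lambda(O\cap\cP)$ has nonempty interior for every
nonempty open set $O\subset\cP^{**}$. It is enough to check this on a countable base. The next
lemma is a category argument of Kuratowski--Ulam type. Its second assertion shows that
the first one is not vacuous.

\begin{lemma}
\label{lem:cat}
If $\Lambda$ is regular, then relaxation holds at $(\Lambda,x_0)$ for all $x_0$ in a dense $G_\delta$
subset of $V$. Moreover,
$\Phi_\Lambda(\cP^{**})\subset\operatorname{cl}\operatorname{int}\Phi_\Lambda(\cP)$.
\end{lemma}

\begin{proof}
For open $O\subset\cP^{**}$, put $\Omega(O)=\operatorname{int}\Phi_\Lambda(O\cap\cP)$. Let $y\in O$ and
let $B$ be an open ball about $\Phi_\Lambda(y)$. Then $\Omega(O\cap\Phi_\Lambda^{-1}(B))$ is a nonempty
subset of $\Omega(O)\cap B$. Hence $\Phi_\Lambda(O)\subset\operatorname{cl}\Omega(O)$, which includes the
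second assertion.

Let $(O_n)$ be a countable base of $\cP^{**}$. The boundaries of the open sets $\Omega(O_n)$ are
closed and nowhere dense. Let $x_0$ lie in none of them. If $O_n$ meets $\cR^{**}(\Lambda,x_0)$, then
$x_0\in\operatorname{cl}\Omega(O_n)$, and hence $x_0\in\Omega(O_n)$. So $O_n$ meets $\cR(\Lambda,x_0)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume {\rm(H0)--(H4)} and {\rm(O)}, and let $V$ have a Schauder basis. There is a set
$\cN\subset\Theta$, both null and meagre, such that $\Lambda_\lambda$ is regular for every
$\lambda\in\Theta\setminus\cN$. For each such $\lambda$, relaxation holds at $(\Lambda_\lambda,x_0)$ for
all $x_0$ in a dense $G_\delta$ subset of $V$.
\end{theorem}

\begin{proof}
Fix a cell $\cZ$, and let $\cN_\cZ$ be the set of $\lambda$ for which $\Phi_\lambda(\cZ)$ has empty
interior. For each ball $B\subset V$, the set $\{\lambda:B\subset\Phi_\lambda(\cZ)\}$ is closed by
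Lemma~\ref{lem:comp}. As $V$ is separable, $\cN_\cZ$ is a $G_\delta$ set. By Theorem~\ref{thm:box},
there is $m$ such that $\cN_\cZ$ contains no $m$-box.

Fix the coordinates $(\lambda_j)_{j>m}$, and let $N\subset\R^m$ be the corresponding section of
$\cN_\cZ$. It is a bounded Borel set, and
\[
\bigcap_{e\in\{0,1\}^m}(N-te)=\emptyset\qquad\text{for all }t>0 .
\]
If $N$ had positive measure, this would fail for small $t$, by continuity of translations in
$L^1(\R^m)$. If $N$ were not meagre, it would be residual in some ball, and this would again fail
for small $t$. So every section is null and meagre. By the theorems of Fubini and
Kuratowski--Ulam \cite{Oxt}, $\cN_\cZ$ is null and meagre.

By Lemma~\ref{lem:cell}, each nonempty member $O_n$ of a countable base of $\cP^{**}$ contains a
cell $\cZ_n$, and cells consist of ordinary processes. Put $\cN=\bigcup_n\cN_{\cZ_n}$. Then
$\Lambda_\lambda$ is regular for $\lambda\notin\cN$, and Lemma~\ref{lem:cat} applies.
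\end{proof}

For Lipschitz data in finite dimension, a single parameter is enough. The control space $T$ may
still be infinite dimensional, and $g$ need only satisfy (H3).

\begin{theorem}
\label{thm:scalar}
Assume {\rm(H0)--(H4)} with $\omega(s)=s$, and let $V,Y,W$ be finite dimensional. Let $q$ be
Lipschitz in $(x,u)$, uniformly in $t$, and let $h$ be Lipschitz on bounded sets. Then
$\lambda\,\Id$ is regular for all but countably many $\lambda\in\R$. For each such $\lambda$,
relaxation holds at $(\lambda\,\Id,x_0)$ for all $x_0$ in a dense $G_\delta$ subset of $V$.
\end{theorem}

\begin{proof}
Let $O\subset\cP^{**}$ be nonempty and open. It suffices to show that
$\Phi_{\lambda\Id}(O\cap\cP)$ has nonempty interior for all but at most $\dim V$ values of $\lambda$.

\emph{Step 1: a Lipschitz family of relaxed trajectories.} By Lemma~\ref{lem:cell} and
Theorem~\ref{thm:fix}, $O$ contains an ordinary process $y_*$. By dominated convergence, there is
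$\varepsilon>0$ such that $O$ contains every ordinary process with
\begin{equation}
\label{eq:near}
\|x-x_*\|_C+\|u-u_*\|_{L^1}<\varepsilon .
\end{equation}
The integrand $\eta(t,x,u)=(f(t,x,u),q(t,x,u),\|u-u_*(t)\|)$ is admissible, is Lipschitz in $(x,u)$,
and has finite dimensional range. Lemma~\ref{lem:steiner} gives a selection
$\phi=(\phi^1,\phi^2,\phi^3)$ of $\cco\eta(t,x,U(t,x)^r)$, Lipschitz in $x$, with
$\phi(t,x_*(t))=(v_*(t),p_*(t),0)$.

For large $\nu$, the map $x\mapsto\cK\phi^1(\cdot,x)$ is a contraction in the norm $\|\cdot\|_\nu$.
So for each $\xi\in V$ the equation $x=S(\cdot)\xi+\cK\phi^1(\cdot,x)$ has a unique solution $x_\xi$,
and there is a constant $c_1$ with
\begin{equation}
\label{eq:res}
\|x-x_\xi\|_C\le c_1\|x-S(\cdot)\xi-\cK\phi^1(\cdot,x)\|_C\qquad(x\in C(I,V),\ \xi\in V).
\end{equation}
In particular, $\xi\mapsto x_\xi$ is Lipschitz and $x_{x_*(0)}=x_*$. The functions
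\[
\widehat H(\xi)=h\Big(x_\xi,\int_I\phi^2(\cdot,x_\xi)\Big),\qquad
e(\xi)=\|x_\xi-x_*\|_C+\int_I\phi^3(\cdot,x_\xi)
\]
are locally Lipschitz, and $e(x_*(0))=0$. By Rademacher's theorem, $\widehat H$ is differentiable at
some point $\bar\xi$ with $e(\bar\xi)<\varepsilon/2$.

The operator $D=\Id+\lambda\widehat H'(\bar\xi)$ is invertible for all but at most $\dim V$ values of
$\lambda$. Fix $\lambda$ for which it is invertible, and put
$\bar b=\bar\xi+\lambda\widehat H(\bar\xi)$. Choose $\delta>0$ such that, for $\|\xi-\bar\xi\|\le\delta$,
\begin{equation}
\label{eq:diff}
e(\xi)<\varepsilon/2,\qquad
\|\xi-\bar\xi-D^{-1}(\xi+\lambda\widehat H(\xi)-\bar b)\|\le\delta/3 .
\end{equation}

\emph{Step 2: passage to ordinary processes.} Let $R=\|\bar\xi\|+\delta$. The set $\cD_R$ is compact,
because $\dim V<\infty$. Lemma~\ref{lem:chat} gives feedbacks $\sigma_n$ with
$\|\eta_{\sigma_n}(x)-\phi(\cdot,x)\|_\wk\to0$ uniformly on $\cD_R$. Let
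$y\in\cZ_n:=\cZ(\sigma_n,\bar\xi,\delta)$ and $\xi=x(0)$. The first component of this convergence,
Lemma~\ref{lem:K} and \eqref{eq:res} give $\|x-x_\xi\|_C\to0$. The other two components then give
\[
H(y)-\widehat H(\xi)\to0,\qquad\|u-u_*\|_{L^1}-\int_I\phi^3(\cdot,x_\xi)\to0 .
\]
All three limits are uniform over $y\in\cZ_n$. By \eqref{eq:near} and \eqref{eq:diff}, we can
therefore fix $n$ such that
\begin{equation}
\label{eq:close}
\cZ_n\subset O,\qquad\|\lambda D^{-1}(H(y)-\widehat H(x(0)))\|\le\delta/3\quad(y\in\cZ_n).
\end{equation}

\emph{Step 3: an open set of data.} Let $\|D^{-1}(b-\bar b)\|\le\delta/3$. Apply
Theorem~\ref{thm:fix} to $\sigma_n$ and
\[
\Xi(\xi,z)=\bar\xi+\pr_\delta\big(\xi-\bar\xi-D^{-1}(\xi+\lambda z-b)\big).
\]
The resulting process $y$ lies in $\cZ_n$. By \eqref{eq:diff} and \eqref{eq:close}, the argument of
$\pr_\delta$ has norm at most $\delta$ at $(x(0),H(y))$. Hence $x(0)+\lambda H(y)=b$. Thus
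$\Phi_{\lambda\Id}(O\cap\cP)$ is a neighbourhood of $\bar b$.
\end{proof}

There are no exceptional data for the Cauchy problem or for a small Lipschitz term. The second
case below is the usual contraction argument, included for completeness.

\begin{proposition}
\label{prop:small}
Relaxation holds at $(\Lambda,x_0)$ for every $x_0\in V$ in each of the following cases:
\begin{itemize}
\item[(1)] {\rm(O)} holds and $\Lambda=0$;
\item[(2)] $\omega(s)=s$, the maps $q(t,\cdot,\cdot)$ and $h$ are Lipschitz in each argument with
constants $k_q$ and $k_h$, and
$\theta:=\|\Lambda\|k_h\big(1+ak_q(1+k)\big)M_0E_\alpha(\ell a^\alpha)<1$, with $\ell$ as in
\eqref{eq:tube}.
\end{itemize}
\end{proposition}

\begin{proof}
Let $y_*\in\cR^{**}(\Lambda,x_0)$, and take $\sigma_n$ from the proof of Lemma~\ref{lem:cell}.
Theorem~\ref{thm:fix} gives $\sigma_n$-processes $y_n$ with
$x_n(0)-x_*(0)=\pr_1\big(\Lambda(H(y_*)-H(y_n))\big)$. Let $\delta_n\le1$ be the norm of this vector.
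In case (1), $\delta_n=0$. In case (2), \eqref{eq:tube} and the singular Gronwall inequality give
$\|x_n-x_*\|_C\le(M_0\delta_n+\varepsilon_n)E_\alpha(\ell a^\alpha)$. By \eqref{eq:feed},
\[
\Big\|\int_I(p_n-p_*)\Big\|\le ak_q(1+k)\|x_n-x_*\|_C+o(1).
\]
So $\delta_n\le\theta\delta_n+o(1)$. In both cases $\delta_n\to0$ and $y_n\to y_*$. Once $\delta_n<1$,
the retraction is inactive, and so $y_n\in\cR(\Lambda,x_0)$.
\end{proof}

We now turn to optimal solutions. For their existence we use the growth condition
\[
\sup\{\|H(y)\|:y\in\cP^{**},\ \|x(0)\|\le R\}=o(R)\quad\text{as }R\to\infty.\tag{G}
\]
It holds, for example, when $h$ is bounded, however large the bound.

\begin{theorem}
\label{thm:opt}
Let $(\Lambda,x_0)$ be any of the pairs provided by Theorem~\ref{thm:main},
Theorem~\ref{thm:scalar} or Proposition~\ref{prop:small}. Write $\cR$ and $\cR^{**}$ for the
corresponding solution sets.
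\begin{itemize}
\item[(1)] $\inf_\cR J=\inf_{\cR^{**}}J$, and $\inf_\cR J_i=\inf_{\cR^{**}}J_i$ for $i=1,\dots,r$. Each
solution of $(RP)$ is the limit, in the sense of \eqref{eq:conv}, of a minimizing sequence for $(P)$.
\item[(2)] If {\rm(G)} holds, then $\cR\ne\emptyset$ and all these relaxed infima are attained.
Every minimizing sequence for $(P)$ has a subsequence such that, for some solution $y_*$ of $(RP)$,
\[
\|x_n-x_*\|_C\to0,\qquad u_n\rightharpoonup u_*\text{ in }L^{1/\beta}(I,T^r),\qquad
\|g(\cdot,x_n,u_n)-\tau_*\|_\wk\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Item (1) follows from the density of $\cR$ in $\cR^{**}$ and the continuity of $J$ and $J_i$.

Assume (G). Apply Theorem~\ref{thm:fix} to any feedback and $\Xi(\xi,z)=\pr_R(x_0-\Lambda z)$. The
resulting process has $\|x(0)\|\le R$. For large $R$, (G) gives $\|x_0-\Lambda H(y)\|\le R$, so
$y\in\cR$. On $\cR^{**}$ we have $\|x(0)\|\le\|x_0\|+\|\Lambda\|\,\|H(y)\|$, so the initial values are
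bounded, again by (G). By Lemma~\ref{lem:comp}, each sequence in $\cR^{**}$ has a subsequence
with $x_n\to x_*$ and $w_n\rightharpoonup w_*$ in $L^1$, where $y_*\in\cR^{**}$. Then
$J_i(y_n)\to J_i(y_*)$ for all $i$. This proves attainment. By (1), it also shows that $y_*$ solves
$(RP)$ if $(y_n)$ is minimizing for $(P)$. The controls are bounded in $L^{1/\beta}$ by
\eqref{eq:growth}, so they converge weakly there. The primitives of $\tau_n$ are equicontinuous
and converge pointwise in $\R^r$, hence uniformly.
\end{proof}

In the affine case of Remark~\ref{rem:bipolar}, we may take $\tau_{*,i}=g_i^{**}(\cdot,x_*,u_{*,i})$
in \eqref{eq:conv} and in item (1). This gives the approximation formulas and the equalities of
values stated in \cite{DNT}.


\section{Sharpness of the Results}
\label{sec:6}

In this section $a=1$, $V=Y=\R^n$, $L=M=\Id$, $E=0$, $r=2$, $g_1=g_2$ and $U\equiv\{-1,1\}$. Thus
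$x=x(0)+I^\alpha v$, where $I^\alpha$ is the Riemann--Liouville integral, which is injective on
$L^1$. We take $q=0$ unless stated otherwise. Superscripts denote components of $x$. We begin
with the reasons why the statements of \cite{DNT} have to be modified.

\begin{example}
\label{ex:false}
Let $n=1$, $x_0=0$, $\Lambda=1$ and $g_i=|x|$.

(i) Take $f=|u_1|$ and $h=0$. The only ordinary trajectory is $t^\alpha/\Gamma(1+\alpha)$. If one
merely replaces $U$ by $[-1,1]$, then $x=0$ becomes admissible and the infimum drops to $0$. So
for nonlinear $f$ it is the velocities that must be convexified.

(ii) Take $f=u_1$ and $h(x)=\min\{2\|x\|_C,3\}$. The data are Lipschitz and the dynamics are
linear. The nonlocal condition gives $h(x)=-x(0)\le\|x\|_C$, so either $x\equiv0$ or $x(0)=-3$. The
first alternative is a relaxed solution but not an ordinary one. In the second, $|x|\ge1$, since
$|I^\alpha u_1|\le2$. Hence $\min(RP)=0$ and $\inf(P)\ge1$.
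\end{example}

The next system is of the type introduced by Pli\'s \cite{Pli}. For $\alpha<1$ we add a third
component, so that no choice of the initial value can remove the instability.

\begin{theorem}
\label{thm:osgood}
Let $0<\alpha\le1$ and let $\omega$ be a modulus that violates {\rm(O)}. There is a system in $\R^3$
satisfying {\rm(H0)--(H4)} and {\rm(G)} such that $\min(RP)<\inf(P)<\infty$ for all $\lambda\in\Theta$
and all $x_0$ in a neighbourhood of $0$.
\end{theorem}

\begin{proof}
With a constant $\kappa\ge0$ to be chosen, let
\[
f=(0,\,0,\,x^2)\ \text{ for }t\le\tfrac14,\qquad
f=\big(u_1,\ |x^1|+\omega(|x^2|)+\kappa|x^3|,\ 0\big)\ \text{ for }t>\tfrac14 .
\]
Let $q=(1,t,t^2)u_2$, $h(x,p)=p$ and $g_i=|x^2|$. The assumptions hold because $\omega$ is
subadditive, $\omega(s)\ge s$ and $H$ is bounded. The proof of Theorem~\ref{thm:opt} shows that (G)
alone makes $(P)$ feasible. The vectors $\int_I(1,t,t^2)u_2\,dt$ with $|u_2|\le1$ fill a neighbourhood
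of $0$. So $x=0$ is a relaxed solution, of cost $0$, for all $\lambda\in\Theta$ and all small $x_0$. It
remains to bound the cost of every ordinary process below by one positive constant.

Let $\alpha=1$ and $\kappa=0$. On $[\frac14,1]$ we have $x^1\ne0$ a.e. Hence $x^2$ is strictly
increasing there, with derivative at least $\omega(|x^2|)$. It spends a time at most
$2\int_0^cds/\omega(s)$ in $[-c,c]$, and this is at most $\frac14$ for a small $c>0$. The cost is
then at least $c/2$.

Let $\alpha<1$. Then $x^3=x^3(0)+x^2(0)\vartheta$, where $\vartheta=I^\alpha1_{[0,1/4]}$ is not constant
on $[\frac14,\frac12]$. So we can fix $\kappa$, depending only on $\alpha$, such that
\[
\frac{\kappa}{\Gamma(\alpha)}\int_{1/4}^{1/2}|x^3|\,dt\ge|x^2(0)| .
\]
The function $x^1$ does not vanish identically on $[\frac14,\frac12]$. Otherwise it would vanish on
$[0,\frac12]$, contrary to $|u_1|=1$. Since $(t-s)^{\alpha-1}\ge1$, there is $\delta>0$, depending on
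the process, such that
\[
x^2(t)\ge\delta+\frac1{\Gamma(\alpha)}\int_{1/2}^t(t-s)^{\alpha-1}\omega(|x^2(s)|)\,ds
\qquad(\tfrac12\le t\le1).
\]
Put $d_j=(2\Gamma(1+\alpha))^{1/\alpha}\mu(2^{-j})$. If $t\ge\frac12$ and $x^2\ge2^{-j}$ on $[t,1]$, this
inequality gives $x^2\ge2^{1-j}$ on $[t+d_j,1]$. As (O) fails, $\sum_jd_j<\infty$. Choose $j_0$ with
$\sum_{j>j_0}d_j\le\frac14$, and iterate from some $j>j_0$ with $2^{-j}\le\delta$. We get
$x^2\ge2^{-j_0}$ on $[\frac34,1]$. The cost is at least $2^{-j_0-2}$, independently of $\delta$.
\end{proof}

Finally, the exceptional data in Theorem~\ref{thm:main} need not form a null set. The same
construction, modelled on Kaufman's map \cite{Kau}, shows that exceptional gains do occur.

\begin{proposition}
\label{prop:tree}
Let $n=3$, $f=(u_1,0,0)$ and $g_i=|(x^2,x^3)|$, with the Euclidean norm.
\begin{itemize}
\item[(1)] There is a bounded continuous $h$ such that, for every $\lambda\in\Theta$, one has
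$\min(RP)<\inf(P)$ on a set of data $x_0$ of positive Lebesgue measure.
\item[(2)] There is a bounded Lipschitz $h$ such that, for $\Lambda=\Id$, one has
$\min(RP)<\inf(P)$ on a nonmeagre set of data $x_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\zeta=(x^2(0),x^3(0))$ and $\pi x=(x^1-x^1(0),\zeta)\in C(I,\R)\times\R^2$. The cost of a process
is $|\zeta|$. To two binary sequences $(i_l)$ and $(i'_l)$ we associate the step function $u$ whose
values on the four quarters of $I$ are
\[
\sum_{l\ge1}i_{2l-1}4^{-l},\quad\sum_{l\ge1}i_{2l}4^{-l},\quad
\sum_{l\ge1}i'_{2l-1}4^{-l},\quad\sum_{l\ge1}i'_{2l}4^{-l}.
\]
Let $C$ be the compact set of all resulting pairs $(I^\alpha u,0)$. Since $0\le u\le\frac13$, every
point of $C$ equals $\pi x$ for a relaxed trajectory with any prescribed $x^1(0)$. No ordinary
trajectory has $\pi x\in C$.

A dyadic square $Q\subset[0,1]^2$ of generation $j$ fixes the first $j$ digits of both sequences.
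Let $C_Q$ be the corresponding part of $C$. Step functions belonging to different squares of
generation $j$ differ by at least $2^{-j}/3$ on some quarter. Since $I^\alpha$ is injective on this
four dimensional space, there is $c>0$ such that the sets $C_Q$ of generation $j$ are at least
$3c2^{-j}$ apart.

Take a strictly decreasing sequence $0<\delta_j\le c2^{-j}$. Let $\chi_j$ equal $1$ on
$[0,\delta_{j+1}]$, vanish on $[\delta_j,\infty[$, and be affine in between. Denote the centre of $Q$ by
$o_Q$ and its parent by $\hat Q$. Define
\[
\Psi(z)=(\tfrac12,\tfrac12)+\sum_{j\ge1}\ \sum_{Q\text{ of generation }j}
\chi_j(\dist(z,C_Q))\,(o_Q-o_{\hat Q}).
\]
Near any point, at most one term of each generation is nonzero. So $\Psi$ is bounded and
continuous. On $C$ the series telescopes, which gives $\Psi(C)=[0,1]^2$. Let $\Sigma_j$ be the union
of the segments $[o_{\hat Q},o_Q]$ of generation $j$. The set $\Sigma=\bigcup_j\Sigma_j$ is null and
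meagre. Put $d=\dist(z,C)$. If $\delta_{j+1}<d\le\delta_j$, the squares of a nearest point of $C$ have
coefficient $1$ in the generations before $j$, and all terms after generation $j$ vanish. Hence
\begin{equation}
\label{eq:tree}
\Psi(z)\in\Sigma_j\ \text{ if }\delta_{j+1}<d\le\delta_j,\qquad\Psi(z)\in\Sigma_1\ \text{ if }d>\delta_1 .
\end{equation}

(1) Choose a compact set $A\subset[0,1]^2\setminus\Sigma$ of positive area, and take
$\delta_j<\frac12\dist(A,\Sigma_j)$. Let $h(x)=(0,\Psi(\pi x))$ and
$\Lambda'=\operatorname{diag}(\lambda_2,\lambda_3)$. Let $x_0=(b,\Lambda'b')$ with $b\in\R$ and $b'\in A$.
The nonlocal condition reads $x^1(0)=b$ and $\zeta=\Lambda'(b'-\Psi(\pi x))$. It has a relaxed
solution with $\pi x\in C$, of cost $0$. For an ordinary solution, $d=\dist(\pi x,C)$ is positive and
$d\ge|\zeta|$. If $\delta_{j+1}<d\le\delta_j$, then \eqref{eq:tree} and $\lambda_2,\lambda_3\ge\frac12$ give
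$|\zeta|>\delta_j\ge d$, which is impossible. So $d>\delta_1$, and \eqref{eq:tree} gives
$|\zeta|>\delta_1$.

(2) Take $\delta_j=c2^{-j}$. The sum over generation $j$ is locally Lipschitz with constant
$\sqrt2/c$, and it is locally constant outside $\{\delta_{j+1}\le d\le\delta_j\}$. Each point lies in at
most two of these sets. So the partial sums, and hence $\Psi$, are Lipschitz with constant
$2\sqrt2/c$. Let $h(x)=(0,\Psi(\pi x)-\pr_1\zeta)$ and $x_0=(b,b')$ with $b\in\R$ and
$b'\in[0,1]^2\setminus\Sigma$. The nonlocal condition reads $x^1(0)=b$ and
$\zeta-\pr_1\zeta=b'-\Psi(\pi x)$. Again there is a relaxed solution of cost $0$. For an ordinary
solution the right-hand side is nonzero by \eqref{eq:tree}, so $|\zeta|>1$.
\end{proof}


\section{Conclusions}
\label{sec:7}

A large nonlocal term can destroy relaxation in a fractional multiple control problem of Sobolev
type. Under (H0)--(H4) and the fractional Osgood condition, in a space with a basis, this happens
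only for a null and meagre set of diagonal gains in $\Theta$ or, for each remaining gain, on a
meagre set of data. The Osgood condition describes exactly the moduli for which this statement
holds for all systems. For Lipschitz data in finite dimension, one scalar gain suffices, with
countably many exceptions. We do not know whether one scalar gain suffices under the
assumptions of Theorem~\ref{thm:main}, or whether the exceptional data in
Theorem~\ref{thm:scalar} form a null set for almost every gain.


\end{document}
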